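\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cr}{\mathcal{C}_r}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Str}{\mathcal{S}_{\mathrm{train}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{Certifying Stable Deep Dynamics Models with Delays\\ from Polynomially Many Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural delay differential equation can be stabilized by driving a Lyapunov--Razumikhin loss to zero along training trajectories. The known guarantee for unseen initial histories, due to Schlaginhaufen, Wenk, Krause and D\"orfler, holds on a finite horizon. For Lipschitz histories it needs a training set whose size is doubly exponential in that horizon. We prove a guarantee for all times and all continuous histories of norm between $\varepsilon$ and $R$. Zero loss along $O(\eta^{-d}\log(2R/\varepsilon))$ trajectories of fixed length certifies exponential decay into the $\varepsilon$-ball, at a rate within $\eta$ of the trained one. The exponent $d$ is of order $n(1+Lr)$ for state dimension $n$, Lipschitz constant $L$, maximal delay $r$ and rates up to $1/r$. It does not depend on the number of delays, and its order is optimal for $n\ge2$. For smooth or piecewise linear networks the $\varepsilon$-ball can be removed. Our training histories are generated by the model itself, and this is necessary: for histories fixed in advance, the optimal number is $\exp(\Theta(\eta^{-1/2}))$ once $n\ge2$ and $Lr\ge13$.
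\end{abstract}

\section{Introduction}

We study how many trajectories are needed to certify that a learned time-delay system is stable. We are given a model
\begin{equation}\label{eq:sys}
\dot x(t)=f(x_t),\qquad x_t(s):=x(t+s)\in\R^n,\quad s\in[-r,0],
\end{equation}
and a candidate Lyapunov--Razumikhin function, and we may check the decay condition along finitely many simulated trajectories of finite length. From these checks we want to conclude that every trajectory starting in a ball of initial histories decays exponentially.

The question arises for neural delay differential equations (NDDEs) \citep{Zhu}. \citet{SWKD} use them to model partially observed systems, and stabilize them by a loss built on the convex Lyapunov networks of \citet{KM}. Their main theorem transfers decay from training histories to nearby histories up to a time $t_f$, at a covering radius that is exponentially small in $t_f$. Since the state space is infinite-dimensional, a ball has no finite covering of small radius. Even for Lipschitz histories, the size of the covering is doubly exponential in $t_f$.

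More is known in finite dimensions. \citet{Boffi} give generalization bounds for learned stability certificates of ODEs. \citet{SPM} certify exponential decay of an ODE from radius $R$ to radius $\varepsilon$ with $O(\log(R/\varepsilon))$ trajectories, with a constant that is exponential in the dimension of the state space. We borrow their use of geometrically spaced scales. For discrete-time systems with delays, \citet{ZWY} verify neural Razumikhin certificates on grids whose dimension grows with the number of delays. Neither bound remains finite on a space of continuous histories. Lower bounds for the related task of sampling reachable sets of ODEs are given by \citet{Liu}. For delay equations in continuous time, finite stability tests are available in the linear case \citep{BGS}, and \citet{Feng} use linearization to reduce verification over unbounded time to a bounded horizon. \citet{Scholl} reuse simulated states as initial histories to bound the radius of attraction from above.

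Our approach has two steps. First, we match an unseen trajectory to a new training history after every delay interval and measure its progress by the Razumikhin function. The required accuracy then no longer depends on the horizon. Second, we cover only the states that the model can reach after a short transient, and these have far smaller coverings than the initial histories.

In summary, we obtain a guarantee on an infinite horizon from polynomially many trajectories (Theorem~\ref{thm:main}). It yields the earlier finite-horizon estimate, with the same rate and overshoot, from a number of trajectories polynomial in $t_f$ (Corollary~\ref{cor:finite}). It also yields exponential stability without an excluded ball (Corollary~\ref{cor:stable}). Two lower bounds show that the exponent has the optimal order (Theorem~\ref{thm:lower}) and that the training set has to depend on the model (Theorem~\ref{thm:fixed}).

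\section{Model and background}

\subsection{Time-delay systems}

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the supremum norm on $\Cr=\mathcal C([-r,0],\R^n)$, and $\B_R=\{\psi\in\Cr:\norm\psi\le R\}$. Throughout, $f:\Cr\to\R^n$ is $L$-Lipschitz and $f(0)=0$. An NDDE is the case in which $f(\phi)$ is a neural network applied to $\phi(0),\phi(-\tau),\dots,\phi(-K\tau)$, with $r=K\tau$. Each initial history $\psi\in\Cr$ determines a unique solution $x(\psi)$ on $[-r,\infty)$, with states $x_t(\psi)\in\Cr$. If $x$ solves \eqref{eq:sys} and $|\dot z(s)-f(z_s)|\le\bar w$ on $[0,t]$, then Gr\"onwall's inequality gives
\begin{equation}\label{eq:gron}
\norm{x_t-z_t}\le e^{Lt}\bigl(\norm{x_0-z_0}+t\bar w\bigr).
\end{equation}
In particular, $\norm{x_t(\psi)}\le e^{Lt}\norm\psi$.

\subsection{Stability from a Razumikhin loss}

\paragraph{The loss}
Let $V:\R^n\to\R$ be convex and continuously differentiable, with $c_1|x|^2\le V(x)\le c_2|x|^2$ for some $c_1,c_2>0$. These are the only properties of the Lyapunov network that we use. Fix $\alpha>0$, $q>1$ and a memory length $r_V=K_V\tau_V\ge r$. Along a solution, the loss of \citet{SWKD} is defined for $t\ge t_0:=r_V-r$ by
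\begin{equation}\label{eq:loss}
\ell(t)=\bigl(\nabla V(x(t))^\top f(x_t)+\alpha V(x(t))\bigr)_+\;
\mathbf 1\Bigl\{\max_{1\le j\le K_V}V(x(t-j\tau_V))\le qV(x(t))\Bigr\}.
\end{equation}
As long as it vanishes, $|x(t)|\le Me^{-\gamma t}\norm{x_0}$, where
\[
\gamma=\tfrac12\min\Bigl(\alpha,\frac{\log q}{r_V}\Bigr),\qquad
\kappa=\sqrt{c_2/c_1},\qquad M=\kappa e^{(L+\gamma)t_0}.
\]
This is Razumikhin's classical argument, which we recall in Lemma~\ref{lem:raz}.

\paragraph{The covering guarantee}
We quote the earlier result as an estimate from time zero, which is the form established by its proof.

\begin{theorem}[\citealp{SWKD}, Theorem 2]\label{thm:old}
Let the loss vanish up to time $t_f$ along all trajectories from $\Str$, and let $\Str$ be a $\delta$-covering of $\mathcal S\subset\Cr$ with $\delta=\varepsilon e^{-(L+\gamma)t_f}$. Then
\begin{equation}\label{eq:old}
|x(\psi)(t)|\le(2M+1)e^{-\gamma t}\norm\psi\qquad
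\text{for }\psi\in\mathcal S\setminus\B_\varepsilon,\ 0\le t<t_f.
\end{equation}
\end{theorem}

By \citet{KT}, the minimal $\delta$-covering in the supremum norm of a ball of Lipschitz functions on an interval has $\exp(\Theta(\delta^{-1}))$ elements. For a ball of functions with Lipschitz derivative it has $\exp(\Theta(\delta^{-1/2}))$ elements. The first estimate is the source of the doubly exponential cost of Theorem~\ref{thm:old}.

\section{Certifying stable dynamics}

We keep the loss \eqref{eq:loss} and change the histories on which it is evaluated. Each is tested over a single delay interval. All proofs are in Appendix~\ref{app}.

\begin{definition}
A history $\xi\in\Cr$ \emph{passes} if $\ell(t)=0$ along $x(\xi)$ for all $t\in[r_V-r,r_V]$. A set of histories passes if each of its elements does.
\end{definition}

\paragraph{Training set construction}
Set
\begin{equation}\label{eq:d}
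\mu=\gamma+\frac1r,\qquad m=\bigl\lceil2r(\mu+Le^{\mu r})\bigr\rceil,\qquad h=\frac rm,\qquad d=nm\log5 .
\end{equation}
Let $\mathcal W$ be a $\frac12$-covering of the unit ball of $\R^n$ with at most $5^n$ points, and let $\chi(s)=(1+s/h)_+$ for $s\in[-r,0]$. Given a scale $\rho>0$, we alternate between running the model for time $h$ and bending the newest piece of the history:
\begin{equation}\label{eq:tree}
\xi_0=0,\qquad \xi_{j+1}=x_h(\xi_j)+\rho e^{-\mu jh}\,\chi\,w_j,\qquad w_j\in\mathcal W .
\end{equation}
Let $\T_k(\rho)$ be the set of all possible $\xi_{km}$. It has at most $5^{nmk}=e^{dk}$ elements. Although the corrections shrink exponentially, they are enough to follow any solution.

\begin{proposition}\label{prop:track}
For all $\phi\in\B_\rho$ and $k\ge0$ we have $\dist\bigl(x_{kr}(\phi),\T_k(\rho)\bigr)\le\rho e^{-\mu(k-1)r}$.
\end{proposition}

The idea of repeatedly propagating and refining a covering is known from dimension estimates for attractors \citep{MP,EFNT}, including those of delay equations \citep{HC}, and from quantized state estimation \citep{LM}. The version \eqref{eq:tree} needs only a DDE solver and the constant $L$.

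\paragraph{Decay on an infinite horizon}
Define
\[
\Gamma=4\kappa^2e^{(L+\gamma)r_V},\qquad \Lambda=2e^{1+\gamma r}\Gamma,\qquad \bar M=M+2\Lambda .
\]
For $0<\eta\le\gamma$ and $0<\varepsilon\le R$, put $\bar R=e^{\gamma r}\bar MR$ and
\[
\T(\eta,\varepsilon,R)=\bigcup_{i=0}^{\lceil\log_2(\bar R/\varepsilon)\rceil}\ \bigcup_{k=0}^{k_*}\T_k(2^i\varepsilon),
\qquad k_*=\Bigl\lceil\log\frac{e^{\gamma r}\Lambda}{\eta r}\Bigr\rceil .
\]

\begin{theorem}\label{thm:main}
If $\T(\eta,\varepsilon,R)$ passes, then every $\psi\in\Cr$ with $\varepsilon\le\norm\psi\le R$ satisfies
\begin{equation}\label{eq:main}
|x(\psi)(t)|\le\max\bigl\{\bar Me^{-(\gamma-\eta)t}\norm\psi,\ \varepsilon\bigr\}\qquad\text{for all }t\ge0 .
\end{equation}
Elements outside $\B_{2\bar R}$ need not be tested. Moreover,
\begin{equation}\label{eq:size}
|\T(\eta,\varepsilon,R)|\le2\log_2\Bigl(\frac{4\bar R}\varepsilon\Bigr)\Bigl(\frac{e^{1+\gamma r}\Lambda}{\eta r}\Bigr)^{d},
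\end{equation}
and building and testing the set takes at most twice this number of simulations of \eqref{eq:sys}, each of length at most $r_V$.
\end{theorem}

The overshoot $\bar M$ does not depend on $\eta$, $\varepsilon$ or $R$. No margin in the loss is required, so every pair $(f,V)$ whose loss vanishes along the trajectories from $\B_{2\bar R}$ is certified.

\paragraph{Keeping the rate and the overshoot}
The constant $\bar M$ pays for the first few delay intervals, in which an arbitrary history may be far from all training data. A covering whose radius does not depend on the horizon removes this cost. Let
\[
T_0=t_0+r\lceil\log(8\Lambda)\rceil,\qquad \delta_0=e^{-(L+\gamma)T_0}/(16\kappa^2).
\]

\begin{corollary}\label{cor:finite}
Let $\mathcal S\subset\B_R$, $0<\varepsilon\le R$, $t_f>0$ and $\eta=\min(\gamma,t_f^{-1}\log2)$. Suppose that the loss vanishes on $[t_0,T_0]$ along the trajectories from a $\delta_0\varepsilon$-covering of $\mathcal S$, and that $\T(\eta,\varepsilon e^{-\gamma t_f},R)$ passes. Then \eqref{eq:old} holds.
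\end{corollary}

For a fixed compact $\mathcal S$ and fixed $\varepsilon$, the conclusion of Theorem~\ref{thm:old} thus follows from $O(t_f^{d+1})$ trajectories of bounded length.

\paragraph{Removing the ball around the origin}
Suppose that there are a positively homogeneous $f_0:\Cr\to\R^n$ of degree one and $H>0$ with
\begin{equation}\label{eq:hom}
|f(\phi)-f_0(\phi)|\le H\norm\phi^2\qquad\text{for all }\phi\in\Cr .
\end{equation}
This holds for Lipschitz NDDEs whose network is twice continuously differentiable, with $f_0$ the linearization at zero. It also holds for piecewise linear networks, which are positively homogeneous near zero.

\begin{corollary}\label{cor:stable}
Assume \eqref{eq:hom} and $0<\eta<\gamma/2$, and set
\[
T_1=\frac{\log(2e^{\gamma r}\bar M)}{\eta},\qquad
\rho_*=\min\Bigl(R,\frac{e^{-(3L+\gamma)T_1}}{2HT_1}\Bigr).
\]
If $\T(\eta,\rho_*e^{-\gamma T_1},R)$ passes, then
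\[
|x(\psi)(t)|\le2\bar Me^{-(\gamma-2\eta)t}\norm\psi\qquad\text{for all }\psi\in\B_R,\ t\ge0 .
\]
\end{corollary}

This set has $O(\eta^{-d-1})$ elements as $\eta\to0$. Trajectories from $\B_{R/(2\bar M)}$ stay in $\B_R$, so the estimate can be restarted at any time along them. Finitely many trajectories therefore certify $(\gamma-2\eta,2\bar M)$-exponential stability, in the sense of \citet[Definition 1]{SWKD}, on an invariant neighborhood of the origin in $\Cr$.

\paragraph{Role of the hyperparameters}
We have $\gamma r\le\frac12\log q$. Hence $\gamma r\le1$ whenever $q\le e^2$, and in that case \eqref{eq:d} gives
\begin{equation}\label{eq:dsimple}
d\le n(9+24Lr).
\end{equation}
For given $L$, $r$ and $r_V$, the bound \eqref{eq:size} is independent of the numbers of delays $K$ and $K_V$. A grid over the arguments of the loss, by comparison, has dimension at least $n(K_V+1)$.

\section{Lower bounds}

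For the lower bounds we take $V(x)=|x|^2$, $\alpha=2\gamma$ and $q=e^{2\gamma r_V}$, with arbitrary $\tau_V$ and $K_V$.

\paragraph{The exponent}
The first bound applies however the histories are chosen and whatever is computed from their trajectories.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $0<\gamma\le\min(1/r,L/16)$, $0<\eta\le\gamma/2$ and $M'\ge1$. Set
\[
\nu=\lfloor Lr/80\rfloor,\quad D=(n-1)(2\nu+1),\quad Q=4(3M')^{\gamma/\eta-2},\quad
J=\bigl\lfloor\log_Q\bigl(R/(e\varepsilon)\bigr)\bigr\rfloor .
\]
There is an $L$-Lipschitz $f$ with $f(0)=0$ and zero loss along all trajectories that has the following property. For any $T>0$ and any $N$ histories with
\begin{equation}\label{eq:lower}
N\lceil LT\rceil<\frac{J}{1+\nu L/\eta}\Bigl(\frac{L}{352\,\eta}\Bigr)^{D},
\end{equation}
some $L$-Lipschitz $\tilde f$ with $\tilde f(0)=0$ has the same solutions on $[0,T]$ from these histories, but violates \eqref{eq:main} with $M'$ in place of $\bar M$. Both $f$ and $\tilde f$ can be chosen with finitely many commensurate delays.
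\end{theorem}

Consider the task of certifying half of the trained rate, that is, $\eta=\gamma/2$, as $\gamma\to0$ with $R\ge4e\varepsilon$. Then $Q=4$. By Theorem~\ref{thm:lower}, $\Omega(\eta^{-D'}\log(R/\varepsilon))$ simulations of length $r_V$ are necessary, where
\[
D'=D-\min(\nu,1)\ge\tfrac n3\max(1,Lr/80).
\]
By Theorem~\ref{thm:main}, $O(\eta^{-d}\log(R/\varepsilon))$ are sufficient. In view of \eqref{eq:dsimple}, the two exponents agree up to an absolute factor. For fixed $\gamma$ and $\eta\to0$, the lower bound loses one more power of $\eta$, since $J$ is of order $\eta\log(R/\varepsilon)$ when this quantity is large.

\paragraph{Histories fixed in advance}
\citet{SWKD} draw their NDDE training histories from a fixed family of kernel expansions. Histories chosen without reference to the model can also give a guarantee for all times, but at a much higher cost.

\begin{theorem}\label{thm:fixed}
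Let $\gamma r\le1$, $0<\eta\le\gamma/2$ and $0<\varepsilon\le R$.
\begin{itemize}
\item[(a)] There is a set of at most $\log(eR/\varepsilon)\exp(C/\sqrt{\eta r})$ histories with the following property. For every pair $(f,V)$ with the given constants $L,\kappa$ for which the set passes, \eqref{eq:main} holds with $\kappa e^{(L+\gamma)(r_V+r)}$ in place of $\bar M$. Here $C$ depends only on $n$, $Lr$, $r_V/r$ and $\kappa$.
\item[(b)] Let $n\ge2$, $Lr\ge13$, $V(x)=|x|^2$ and $\alpha=2\gamma$. For any $N$ histories with
\[
1\le N<2^{\,1/(125\sqrt{\eta r})-2},
\]
there is an $L$-Lipschitz $f$ with $f(0)=0$ whose loss vanishes along their trajectories at all times, and which has, for every $\lambda>0$, a solution with $|y(t)|=\lambda e^{-(\gamma-2\eta)t}$ for all $t\ge-r$.
\end{itemize}
\end{theorem}

The solutions in (b) violate \eqref{eq:main} for any prescribed overshoot once $R/\varepsilon$ is large enough. For $\eta=\gamma/2$ they do not decay at all.

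\section{Conclusion}

A vanishing Lyapunov--Razumikhin loss on polynomially many short trajectories certifies exponential decay on a ball of continuous histories for all times. In the worst case the exponent has order $n(1+Lr)$, and a polynomial number suffices only if the histories are adapted to the model. As in Theorem~\ref{thm:old}, we assume exact integration and a loss that vanishes on whole time intervals. The tested histories lie in a ball that is larger than the certified one by a constant factor. Our constants are not optimized, and we have not evaluated the construction numerically. The lower bounds place no limit on the number of delays, so better exponents may be possible when that number is small. The exact constant in the optimal exponent remains open.

\begin{thebibliography}{99}
\bibitem[Bajodek et~al.(2023)]{BGS} M.~Bajodek, F.~Gouaisbaut and A.~Seuret. Necessary and sufficient stability condition for time-delay systems arising from Legendre approximation. \emph{IEEE Trans. Automat. Control}, 68:6262--6269, 2023.
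\bibitem[Boffi et~al.(2020)]{Boffi} N.~M. Boffi, S.~Tu, N.~Matni, J.-J.~E. Slotine and V.~Sindhwani. Learning stability certificates from data. arXiv:2008.05952, 2020.
\bibitem[Eden et~al.(1994)]{EFNT} A.~Eden, C.~Foias, B.~Nicolaenko and R.~Temam. \emph{Exponential Attractors for Dissipative Evolution Equations}. Masson and Wiley, 1994.
\bibitem[Feng et~al.(2019)]{Feng} S.~Feng, M.~Chen, N.~Zhan, M.~Fr\"anzle and B.~Xue. Taming delays in dynamical systems: unbounded verification of delay differential equations. In \emph{CAV}, 2019.
\bibitem[Hu and Caraballo(2023)]{HC} W.~Hu and T.~Caraballo. Exponential attractors with explicit fractal dimensions for retarded functional differential equations. arXiv:2303.04155, 2023.
\bibitem[Kolmogorov and Tikhomirov(1959)]{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.
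\bibitem[Liberzon and Mitra(2018)]{LM} D.~Liberzon and S.~Mitra. Entropy and minimal bit rates for state estimation and model detection. \emph{IEEE Trans. Automat. Control}, 63(10), 2018.
\bibitem[Liu et~al.(2026)]{Liu} J.~Liu, I.~Tabbara, H.~Sibai and E.~Mallada. On the limits of sampling-based reachability: geometry, dynamics, and sample complexity. arXiv:2607.18606, 2026.
\bibitem[Mallet-Paret(1976)]{MP} J.~Mallet-Paret. Negatively invariant sets of compact maps and an extension of a theorem of Cartwright. \emph{J. Differential Equations}, 22:331--348, 1976.
\bibitem[Manek and Kolter(2019)]{KM} G.~Manek and J.~Z. Kolter. Learning stable deep dynamics models. In \emph{NeurIPS}, 2019.
\bibitem[Riesz(1914)]{Riesz} M.~Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen f\"ur Polynome. \emph{Jahresber. Deutsch. Math.-Verein.}, 23:354--368, 1914.
\bibitem[Schlaginhaufen et~al.(2021)]{SWKD} A.~Schlaginhaufen, P.~Wenk, A.~Krause and F.~D\"orfler. Learning stable deep dynamics models for partially observed or delayed dynamical systems. In \emph{NeurIPS}, 2021. arXiv:2110.14296.
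\bibitem[Scholl et~al.(2020)]{Scholl} T.~H. Scholl, V.~Hagenmeyer and L.~Gr\"oll. On norm-based estimations for domains of attraction in nonlinear time-delay systems. \emph{Nonlinear Dyn.}, 100:2027--2045, 2020.
\bibitem[Siegelmann et~al.(2026)]{SPM} R.~Siegelmann, F.~Paganini and E.~Mallada. Stability analysis and data-driven verification via recurrent Lyapunov functions. arXiv:2608.26447, 2026.
\bibitem[Zhou et~al.(2026)]{ZWY} J.~Zhou, Y.~Wang and K.~Yang. Neural vector Lyapunov-Razumikhin certificates for delayed interconnected systems. In \emph{ICML}, 2026. arXiv:2604.00774.
\bibitem[Zhu et~al.(2021)]{Zhu} Q.~Zhu, Y.~Guo and W.~Lin. Neural delay differential equations. In \emph{ICLR}, 2021.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:track}}

Write $x=x(\phi)$ and $\rho_j=\rho e^{-\mu jh}$. We choose the $w_j$ inductively so that
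\begin{equation}\label{eq:ind}
|x(jh+s)-\xi_j(s)|\le\rho_je^{-\mu s}\qquad\text{for }s\in[-r,0].
\end{equation}
This holds for $j=0$, and for $j=km$ it implies the proposition.

Assume \eqref{eq:ind} for $j$. Let $z(t)=x(jh+t)-x(\xi_j)(t)$ on $[-r,h]$, and let $Z=\max|z|$. On $[-r,0]$ we have $|z|\le e^{\mu r}\rho_j$. On $[0,h]$ we have $|z(t)-z(0)|\le tLZ\le Z/2$, so $|z|\le\rho_j+Z/2$ there. Hence $Z\le\max(e^{\mu r},2)\rho_j=e^{\mu r}\rho_j$.

Since $|z(0)|\le\rho_j$, we can choose $w_j\in\mathcal W$ with $|z(0)-\rho_jw_j|\le\rho_j/2$. For $t\in[0,h]$, the inequality $1/(2h)\ge\mu+Le^{\mu r}$ gives
\begin{align*}
\Bigl|z(t)-\frac th\rho_jw_j\Bigr|
&\le\Bigl(1-\frac th\Bigr)|z(0)|+\frac th|z(0)-\rho_jw_j|+tLZ\\
&\le\Bigl(1-\frac t{2h}+tLe^{\mu r}\Bigr)\rho_j\le(1-\mu t)\rho_j\le\rho_je^{-\mu t}.
\end{align*}
By \eqref{eq:tree}, the error of $\xi_{j+1}$ at $s=t-h$ is $z(t)-(t/h)_+\rho_jw_j$. Its norm is at most $\rho_je^{-\mu t}=\rho_{j+1}e^{-\mu s}$, by the last display if $t\ge0$ and by \eqref{eq:ind} if $t\le0$. \qed

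\subsection{Proof of Theorem~\ref{thm:main}}

Let $v=\sqrt{V/c_1}$, so that $|x|\le v(x)\le\kappa|x|$. As in \citet[Claim 1]{SWKD}, convexity bounds the gradient of $V$. Indeed, for every unit vector $u$,
\[
|x|\,\nabla V(x)^\top u\le V(x+|x|u)\le4c_2|x|^2 .
\]
Thus $|\nabla v|=|\nabla V|/(2\sqrt{c_1V})\le2\kappa^2$ away from zero, and $v$ is $2\kappa^2$-Lipschitz. For a solution $x$ define
\[
G_x(t)=\max_{-r\le s\le t}e^{\gamma s}v(x(s)),\qquad A_k=G_x(t_0+kr).
\]
By \eqref{eq:gron}, $G_x(t)\le\kappa e^{(L+\gamma)t}\norm{x_0}$ for $t\ge0$. In particular, $A_0\le M\norm{x_0}$.

\begin{lemma}\label{lem:raz}
If the loss vanishes on $[t_0,T]$ along a solution $y$, then $G_y(T)=G_y(t_0)$.
\end{lemma}

\begin{proof}
Let $g(t)=e^{2\gamma t}V(y(t))$ and $g_0=\max_{[-r,t_0]}g$. Suppose that $g>g_0$ somewhere in $[t_0,T]$. For small $a>0$, the maximum of $g(t)-a(t-t_0)$ over $[t_0,T]$ also exceeds $g_0$, so it is attained at some $t_1>t_0$. Then $g'(t_1)\ge a$, and $g(s)\le g(t_1)$ for all $s\in[-r,t_1]$. The latter gives
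\[
V(y(t_1-j\tau_V))\le e^{2\gamma r_V}V(y(t_1))\le qV(y(t_1)),\qquad 1\le j\le K_V .
\]
Since $\ell(t_1)=0$, it follows that $g'(t_1)\le(2\gamma-\alpha)g(t_1)\le0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:transfer}
If the loss vanishes on $[t_0,T]$ along $x(\xi)$, then for every solution $x$ and every $t\ge0$,
\[
G_x(t+T)\le G_x(t+t_0)+4\kappa^2e^{(L+\gamma)T}e^{\gamma t}\norm{x_t-\xi}.
\]
\end{lemma}

\begin{proof}
Let $y=x(\xi)$. By \eqref{eq:gron}, the functions $e^{\gamma s}v(x(t+s))$ and $e^{\gamma s}v(y(s))$ differ on $[-r,T]$ by at most $\Delta=2\kappa^2e^{(L+\gamma)T}\norm{x_t-\xi}$. For $s\in[t_0,T]$, Lemma~\ref{lem:raz} then gives
\[
e^{\gamma s}v(x(t+s))\le G_y(t_0)+\Delta\le e^{-\gamma t}G_x(t+t_0)+2\Delta .
\]
Multiplying by $e^{\gamma t}$ proves the claim.
\end{proof}

If a finite set $\Str$ passes, Lemma~\ref{lem:transfer} with $t=kr$ and $T=r_V$ becomes
\begin{equation}\label{eq:rec}
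A_{k+1}\le A_k+\Gamma e^{\gamma kr}\dist(x_{kr},\Str).
\end{equation}
The coefficient of $A_k$ is one, so the overshoot is not paid again when the training history changes.

\begin{lemma}\label{lem:cont}
Let $0<\eta\le\gamma$, $\varepsilon,R'>0$ and $k\ge1$. Suppose that a finite set $\Str$ passes and that
\begin{equation}\label{eq:cover}
\Gamma e^{\gamma(k+1)r}\dist(x_{kr}(\phi),\Str)\le\eta r\max(\norm\phi,\varepsilon)\qquad\text{for all }\phi\in\B_{R'}.
\end{equation}
If a solution $x$ has $A_k\le a$, where $e^{\gamma r}\max(a,\varepsilon)\le R'$, then $|x(t)|\le\max(ae^{-(\gamma-\eta)t},\varepsilon)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $U_i=\max(ae^{\eta ir},\varepsilon e^{\gamma ir})$. We show by induction that $A_{k+i}\le U_i$. The case $i=0$ is assumed. If the bound holds for $i$, then $\phi=x_{ir}$ satisfies
\[
\max(\norm\phi,\varepsilon)\le e^{-\gamma(i-1)r}U_i\le R' .
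\]
Since $x_{(k+i)r}=x_{kr}(\phi)$, the inequalities \eqref{eq:rec} and \eqref{eq:cover} give
\[
A_{k+i+1}\le U_i+e^{\gamma(i-1)r}\eta r\max(\norm\phi,\varepsilon)\le(1+\eta r)U_i\le U_{i+1}.
\]
For $t\ge0$ and $i=\lfloor t/r\rfloor$ we conclude that $e^{\gamma t}|x(t)|\le A_{k+i}\le\max(ae^{\eta t},\varepsilon e^{\gamma t})$.
\end{proof}

Now write $\T=\T(\eta,\varepsilon,R)$, and note that $k_*\ge1$. For each $\phi\in\B_{\bar R}$, one of the scales $\rho=2^i\varepsilon$ used in $\T$ satisfies $\norm\phi\le\rho\le2\max(\norm\phi,\varepsilon)$. Since $\mu r=1+\gamma r$, Proposition~\ref{prop:track} yields
\begin{equation}\label{eq:star}
\Gamma e^{\gamma kr}\dist(x_{kr}(\phi),\T)\le\Lambda e^{-k}\max(\norm\phi,\varepsilon),\qquad0\le k\le k_* .
\end{equation}
By the choice of $k_*$, this implies \eqref{eq:cover} with $k=k_*$ and $R'=\bar R$. For $x=x(\psi)$ with $\varepsilon\le\norm\psi\le R$, we sum \eqref{eq:rec} and use \eqref{eq:star} with $\phi=\psi$ to get
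\[
A_{k_*}\le M\norm\psi+\Lambda\norm\psi\sum_{k\ge0}e^{-k}\le\bar M\norm\psi .
\]
Lemma~\ref{lem:cont} with $a=\bar M\norm\psi$ gives \eqref{eq:main}.

Each time \eqref{eq:rec} was applied, the bound already obtained for $A_k$ showed that $\norm{x_{kr}}\le e^{-\gamma(k-1)r}A_k\le\bar R$. Since $0\in\T$, an element of $\T$ nearest to $x_{kr}$ lies in $\B_{2\bar R}$. Only such elements had to pass.

Finally, there are at most $\log_2(4\bar R/\varepsilon)$ scales. Each contributes at most $\sum_{k\le k_*}e^{dk}\le2e^{dk_*}$ histories, and $e^{k_*}\le e^{1+\gamma r}\Lambda/(\eta r)$. This proves \eqref{eq:size}. Building the histories of one scale takes at most $\sum_{j<mk_*}5^{nj}\le e^{dk_*}$ simulations of length $h\le r_V$. \qed

\subsection{Proof of Corollary~\ref{cor:finite}}

Let $\psi\in\mathcal S\setminus\B_\varepsilon$ and $k_0=\lceil\log(8\Lambda)\rceil$. Apply Lemma~\ref{lem:transfer} with $t=0$, $T=T_0$ and an element $\xi$ of the covering with $\norm{\psi-\xi}\le\delta_0\varepsilon$. This gives $A_{k_0}\le(M+\frac14)\norm\psi$. For $k_0\le k<k_*$ we use \eqref{eq:rec} and \eqref{eq:star}, with $\varepsilon e^{-\gamma t_f}$ in place of $\varepsilon$, and obtain
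\[
A_{k_*}\le\bigl(M+\tfrac14+2\Lambda e^{-k_0}\bigr)\norm\psi\le\bigl(M+\tfrac12\bigr)\norm\psi .
\]
If $k_*\le k_0$, the same bound holds because $A_k$ is nondecreasing. Since $M+\frac12\le\bar M$, Lemma~\ref{lem:cont} applies and gives
\[
|x(\psi)(t)|\le\max\bigl\{(M+\tfrac12)e^{\eta t}e^{-\gamma t}\norm\psi,\ \varepsilon e^{-\gamma t_f}\bigr\}.
\]
For $t\le t_f$ we have $e^{\eta t}\le2$, and \eqref{eq:old} follows. \qed

\subsection{Proof of Corollary~\ref{cor:stable}}

If $\rho_*\le\norm\psi\le R$, then Theorem~\ref{thm:main} gives $|x(\psi)(t)|\le\bar Me^{-(\gamma-\eta)t}\norm\psi$ on $[0,T_1]$, because this bound is at least $\rho_*e^{-\gamma T_1}$ there.

If $0<\norm\psi<\rho_*$, let $\lambda=\norm\psi/\rho_*$ and $z=x(\psi)/\lambda$. By \eqref{eq:hom}, on $[0,T_1]$,
\[
|\dot z(t)-f(z_t)|=|\lambda^{-1}f(\lambda z_t)-f(z_t)|\le2H\norm{z_t}^2\le2H\rho_*^2e^{2LT_1}.
\]
Then \eqref{eq:gron} gives $|z(t)-x(\psi/\lambda)(t)|\le2H\rho_*^2T_1e^{3LT_1}\le\rho_*e^{-\gamma T_1}$. The history $\psi/\lambda$ has norm $\rho_*$, so the first case applies to it.

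In both cases, and trivially for $\psi=0$ or $t\le0$, we obtain
\[
|x(\psi)(t)|\le2\bar Me^{-(\gamma-\eta)t}\norm\psi\qquad\text{for }\psi\in\B_R,\ t\in[-r,T_1].
\]
By the choice of $T_1$, this implies $\norm{x_{T_1}(\psi)}\le e^{-(\gamma-2\eta)T_1}\norm\psi$. In particular $x_{T_1}(\psi)\in\B_R$, and iteration proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof and the next we set $\beta=\gamma-2\eta\ge0$ and $(E\phi)(s)=e^{\beta s}\phi(s)$, so that $\norm{E\phi}\le\norm\phi$. For a solution with $x(t)\ne0$, its normalized state is $\zeta(t)=Ex_t/|x(t)|\in\Cr$. We write $\Pi_a$ for the Euclidean projection onto the centered ball of radius $a\ge0$. It satisfies $|\Pi_a(w)-\Pi_{a'}(w')|\le|w-w'|+|a-a'|$.

\paragraph{Step 1: a model with many periodic directions}
Let $\mathcal U$ be the set of $r$-periodic trigonometric polynomials $u:\R\to\R^{n-1}$ of degree at most $\nu$ with $\sup|u|\le\frac12$. It is a ball in a normed space of dimension $D$. Put $\omega=2\pi\nu/r\le L/12$. The interpolation formula of \citet{Riesz} provides real coefficients $a_k$ such that all these polynomials satisfy
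\[
\dot u(t)=\sum_{k=1}^{2\nu}a_ku(t+s_k),\qquad s_k=\frac{(2k-1)r}{4\nu}-r,\qquad\sum_k|a_k|=\omega .
\]
For $\nu=0$ the sum is empty. In particular, $|\dot u|\le\omega/2$.

Write $x=(\hat x,x^{(n)})\in\R^{n-1}\times\R$. For $x\ne0$ define a linear map $P(x):\R^{n-1}\to x^\perp$ by
\[
P(x)w=\frac{(x^{(n)}w,\,-\hat x^\top w)}{\max(x^{(n)},|x|/2)} .
\]
The numerator is bilinear in $(x,w)$ and has norm at most $|x||w|$. The denominator is $1$-Lipschitz and at least $|x|/2$. In operator norm, therefore, $\norm{P(x)}\le2$ and $\norm{P(x)-P(x')}\le6|x-x'|/|x|$. Define
\[
F(\phi)=P(\phi(0))\,\Pi_{\omega|\phi(0)|/2}\Bigl(\sum_ka_k\hat\phi(s_k)\Bigr),\qquad
f(\phi)=F(E\phi)-\gamma\phi(0),
\]
with $F(\phi)=0$ if $\phi(0)=0$. The functional $F$ is positively homogeneous, and its Lipschitz constant is at most $3\omega+2(\omega/2+\omega)=6\omega\le L/2$. For $u\in\mathcal U$, the curve $p^u=(u,\sqrt{1-|u|^2})$ lies on the unit sphere and solves $\dot p(t)=F(p_t)$.

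Since $F(\phi)\perp\phi(0)$, every solution for $f$ has $|x(t)|=e^{-\gamma t}|x(0)|$ for $t\ge0$. Hence the loss vanishes identically. Moreover, $X(t)=e^{\beta t}x(t)$ solves
\begin{equation}\label{eq:X}
\dot X(t)=F(X_t)-2\eta X(t).
\end{equation}

\paragraph{Step 2: a separated family of orbits}
Let $\delta=16\eta/L\le\frac12$. Choose a maximal set $\mathcal U_0\subset\mathcal U$ such that all time shifts of distinct elements are more than $10\delta$ apart. The shifts of one element form a curve of length at most $\pi\nu$. This curve has a $\delta$-covering of size at most $1+\pi\nu/\delta\le1+\nu L/\eta$. Thus $|\mathcal U_0|(1+\nu L/\eta)$ balls of radius $11\delta$ cover $\mathcal U$. Comparing volumes gives
\begin{equation}\label{eq:pack}
|\mathcal U_0|(1+\nu L/\eta)\ge(22\delta)^{-D}=\bigl(L/(352\eta)\bigr)^D .
\end{equation}
For $u\in\mathcal U_0$ and $1\le j\le J$ define
\[
I_j=[4\varepsilon Q^{j-1},\varepsilon Q^j],\qquad
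O_{u,j}=\{\lambda p^u_\theta:\lambda\in I_j,\ \theta\in\R\}\subset\Cr .
\]
The sets $O_{u,j}$ are compact. We say that a solution for $f$ \emph{touches} $(u,j)$ at time $t\ge0$ if $x(t)\ne0$ and $\dist(Ex_t,O_{u,j})\le\delta|x(t)|$. Evaluating at $s=0$, we then find $\lambda\in I_j$ and $\theta$ with
\begin{equation}\label{eq:touch}
\bigl|\lambda/|x(t)|-1\bigr|\le\delta,\qquad\norm{\zeta(t)-p^u_\theta}\le2\delta .
\end{equation}

\paragraph{Step 3: some pair is never touched}
We claim that a solution touches at most one pair during an interval $[t'-1/L,t']\subset[0,\infty)$. Suppose that it touches $(u,j)$ at a time $t$ in this interval. The function $z(s)=X(t+s)/|X(t)|$ solves \eqref{eq:X}, starts from $\zeta(t)$, and has $|z(s)|=e^{-2\eta s}$ for $s\ge0$. We apply \eqref{eq:gron} to $F$ and get, with $\theta'=\theta+t'-t$,
\[
\norm{z_{t'-t}-p^u_{\theta'}}\le e^{1/2}(2\delta+2\eta/L)\le3.6\,\delta .
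\]
Now $\zeta(t')=c\,z_{t'-t}$ with $1\le c\le e^{\delta/8}\le1+\delta/4$. Hence $\norm{\zeta(t')-p^u_{\theta'}}\le5\delta$, and by the separation of $\mathcal U_0$ the state $\zeta(t')$ determines $u$. Also, \eqref{eq:touch} gives $\frac12\le\lambda/|x(t')|\le\frac32e^{1/16}<2$. Points of different intervals $I_j$ differ by a factor of at least $4$, so $|x(t')|$ determines $j$. This proves the claim.

The $N$ given trajectories therefore touch at most $N\lceil LT\rceil$ pairs during $[0,T]$. By \eqref{eq:lower} and \eqref{eq:pack}, some pair $(u,j)$ is not touched.

\paragraph{Step 4: the perturbed model}
For this pair define
\[
b(\phi)=\bigl(|\phi(0)|-\delta^{-1}\dist(E\phi,O_{u,j})\bigr)_+,\qquad
\tilde f(\phi)=f(\phi)+2\eta\,\Pi_{b(\phi)}(\phi(0)).
\]
Then $\tilde f(0)=0$, and the Lipschitz constant of $\tilde f$ is at most $L/2+\gamma+2\eta(2+1/\delta)\le L$. Along the $N$ trajectories we have $b=0$ on $[0,T]$, so they are also the solutions for $\tilde f$.

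Let $\lambda=\varepsilon Q^j$, $T_*=\eta^{-1}\log(3M')$ and $y(t)=\lambda e^{-\beta t}p^u(t)$. Since $e^{\beta T_*}=Q/4$, we have $Ey_t\in O_{u,j}$ for $t\in[0,T_*]$. On this interval, $\tilde f(y_t)=F(Ey_t)-\beta y(t)=\dot y(t)$. The initial history satisfies $\varepsilon\le\norm{y_0}=\lambda e^{\beta r}\le e\lambda\le R$. Finally, $|y(T_*)|=4\varepsilon Q^{j-1}>\varepsilon$ and
\[
|y(T_*)|=3M'\lambda e^{-(\gamma-\eta)T_*}>M'e^{-(\gamma-\eta)T_*}\norm{y_0}.
\]
So $\tilde f$ violates \eqref{eq:main} with overshoot $M'$.

The model $f$ has finitely many commensurate delays. To achieve this for $\tilde f$, replace the supremum norm in the definition of $b$ by the maximum over a uniform grid on $[-r,0]$ that contains the $s_k$. The Lipschitz bound and the solution $y$ are unaffected. Along each given trajectory with $x(0)\ne0$, the continuous function $\dist(Ex_t,O_{u,j})-\delta|x(t)|$ has a positive minimum on $[0,T]$. The functions $Ex_t-o$, with $t\in[0,T]$ and $o\in O_{u,j}$, are equicontinuous. Hence $b$ still vanishes along all given trajectories if the grid is fine enough. \qed

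\subsection{Proof of Theorem~\ref{thm:fixed}}

\paragraph{Part (a)}
Let $\phi\in\B_\rho$, $x=x(\phi)$ and $c=e^{2Lr}$. Then $|x|\le c\rho$ on $[-r,2r]$ and $|\dot x|\le Lc\rho$ on $[0,2r]$. Hence $t\mapsto x_t$ is $Lc\rho$-Lipschitz on $[r,2r]$, and $\dot x$ is $L^2c\rho$-Lipschitz there. Thus $x_{2r}(\phi)/\rho$ belongs to
\[
\mathcal K=\{\xi\in\mathcal C^1([-r,0],\R^n):\norm\xi\le c,\ \norm{\dot\xi}\le Lc,\ \operatorname{Lip}(\dot\xi)\le L^2c\},
\]
which does not depend on $f$. Let $\delta=\eta r/(2\Gamma e^{3\gamma r})$. By \citet{KT}, $\mathcal K$ has a $\delta$-covering $\mathcal N$ with $\log|\mathcal N|=O(\delta^{-1/2})$, where the constant depends only on $n$ and $Lr$.

Put $M_2=\kappa e^{(L+\gamma)(r_V+r)}$ and $R'=e^{\gamma r}M_2R$. The union of the sets $2^i\varepsilon\mathcal N$ for $0\le i\le\lceil\log_2(R'/\varepsilon)\rceil$ has the stated size and satisfies \eqref{eq:cover} with $k=2$. Since $A_2=G_x(r_V+r)\le M_2\norm{x_0}$ for every solution, Lemma~\ref{lem:cont} gives the claim.

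\paragraph{Part (b): the models}
Let $\delta=2\eta r/5$. The hypothesis on $N$ forces $\sqrt{\eta r}<1/250$, so $\delta<10^{-5}$. Divide the circle $\R/2\pi\mathbb Z$ into $k$ arcs of equal length $l\in[12\sqrt\delta,24\sqrt\delta]$. For $\sigma\in\{0,1\}^k$, let $g_\sigma$ be equal on arc $j$ to $\sigma_j$ times the distance to the endpoints of that arc. The function $\omega_\sigma=1/(r(1+g_\sigma))$ is $(1/r)$-Lipschitz and takes values in $[1/(2r),1/r]$. A solution of $\dot\vartheta=\omega_\sigma(\vartheta)$ crosses arc $j$ in time
\begin{equation}\label{eq:cross}
r\,(l+\sigma_jl^2/4).
\end{equation}
Identify $\R^n$ with $\mathbb C\times\R^{n-2}$ and let $F_\sigma(z,w)=(\mathrm i\,\omega_\sigma(\arg z)z,0)$, with value zero at $z=0$. This map is $(2/r)$-Lipschitz. It has the periodic integral curve $p^\sigma=(e^{\mathrm i\vartheta},0)$. Define the cone $O_\sigma=\{\lambda p^\sigma_\theta:\lambda\ge0,\ \theta\in\R\}$ and
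\[
f_\sigma(\phi)=F_\sigma(\phi(0))-\beta\phi(0)-\frac5r\,\Pi_{\dist(E\phi,O_\sigma)}(\phi(0)).
\]
Its Lipschitz constant is at most $(2+1+10)/r\le L$, and $y(t)=\lambda e^{-\beta t}p^\sigma(t)$ is a solution for every $\lambda>0$. It remains to find $\sigma$ for which the loss vanishes along all $N$ trajectories.

\paragraph{Part (b): histories with nonzero loss}
Fix a history $\psi$, and suppose that the loss for $f_\sigma$ is nonzero somewhere along $x=x(\psi)$. Since $|f_\sigma(\phi)|\le7|\phi(0)|/r$, the solution either vanishes on all of $[0,\infty)$ or nowhere on it. In the first case the loss is zero, so the second case holds, and
\begin{equation}\label{eq:radial}
\frac d{dt}\log|x(t)|=-\beta-\frac5r\min\bigl(1,\dist(\zeta(t),O_\sigma)\bigr).
\end{equation}
Whenever the distance exceeds $\delta$, the right side is at most $-\gamma$ and the loss is zero. Hence there is a first time $t_1\ge0$ with $\dist(\zeta(t_1),O_\sigma)\le\delta$. As in \eqref{eq:touch}, we have $\norm{\zeta(t_1)-p^\sigma_\theta}\le2\delta$ for some $\theta$.

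If $t_1\ge r/2$, integrating \eqref{eq:radial} over $[t_1-r/2,t_1]$ gives $|\zeta(t_1)(-r/2)|\ge e^{5\delta/2}>1+2\delta$, which is impossible. Thus $t_1<r/2$. For $s\in[-r/2,0]$, the vector $\zeta(t_1)(s-t_1)$ is then a positive multiple of $\psi(s)$. So the complex coordinate of $\psi$ does not vanish on $[-r/2,0]$. Fix a continuous argument $a(s)$ of it, independently of $\sigma$. Since $\arcsin(2\delta)\le4\delta$, some real-valued solution of $\dot\vartheta=\omega_\sigma(\vartheta)$ satisfies
\begin{equation}\label{eq:compat}
|\vartheta(s)-a(s)|\le4\delta\qquad\text{for }s\in[-r/2,0].
\end{equation}

\paragraph{Part (b): counting}
Suppose that both $\sigma$ and $\sigma'$ give nonzero loss from $\psi$, and let $\vartheta,\vartheta'$ be the corresponding solutions in \eqref{eq:compat}. During $[-r/2,0]$, both traverse the interval $[a(-r/2)+4\delta,\,a(0)-4\delta]$. Its length is at least $\frac14-16\delta\ge\frac18$ and at most $\frac12$. It therefore contains at least $1/(8l)-2$ distinct complete arcs, and these depend only on $\psi$.

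On $[-r/2,0]$ we have $|\vartheta-\vartheta'|\le8\delta$, and both speeds are at least $1/(2r)$. So the times at which the two solutions reach any point of the interval differ by at most $16\delta r$. Their crossing times for each of the complete arcs differ by at most $32\delta r$. Since $l^2/4\ge36\delta$, formula \eqref{eq:cross} shows that $\sigma$ and $\sigma'$ agree on all these arcs.

Each history thus gives nonzero loss for at most a fraction $2^{2-1/(8l)}$ of all $\sigma$. Since
\[
\frac1{8l}\ge\frac1{192\sqrt\delta}\ge\frac1{125\sqrt{\eta r}},
\]
a union bound over the $N$ histories leaves some $\sigma$ for which the loss vanishes along all of them. \qed

\end{document}
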